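# Decentralized Control with Asymmetric Partial Information Sharing: A Short Proof for Fixed Information, a Counterexample, and a Correction for Affine Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the finite-horizon linear quadratic Gaussian problem in which controller 1 (C1) sees the observations of controller 2 (C2), but not conversely. The main theorem of Liang, Qi, Zhang and Xie (arXiv:1911.02395) asserts that the controllers given by certain coupled Riccati equations are optimal. As stated, this is false: in a scalar two-stage example, another linear strategy costs less. Under the original hypothesis that the equations have a solution with the required inverses, we give a short proof of the costate formula, of the formula for the cost of these controllers, and of their optimality when the information σ-fields are held fixed. The whole theorem follows when the input of C1 cannot affect the observations of C2. For general plants we correct one term of the equations. If the inverses in the centralized Riccati equation exist and the measurement noise of C2 is nondegenerate, the corrected equations are solvable, and their least-cost solutions give exactly the best affine strategies.

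## I. Introduction

In a networked control system, several controllers may act on one plant while holding different data. An input can then both move the state and change what another controller learns. Witsenhausen [3] showed that this second effect, called signaling, can make every affine strategy suboptimal in a linear quadratic Gaussian (LQG) problem. Ho and Chu [4] showed that affine strategies are optimal when the information is partially nested.

For two controllers with nested noisy observations and a block triangular plant, Lessard and Nayyar [5] found the optimal strategy. Their proof uses [4], a reduction to a coordinator, and two centralized best-response problems with augmented states. Without partial nestedness, Mahajan and Nayyar [6] obtained sufficient statistics for linear strategies. Afshari and Mahajan [7], [8] gave elementary proofs for local–remote and major–minor models, based on orthogonal splitting and completion of squares.

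Liang, Qi, Zhang and Xie [1] consider nested observations with an arbitrary plant. Their Theorem 1 gives a pair of controllers, a costate and a cost, and asserts that the controllers are optimal among all measurable strategies. The proof is a backward induction followed by a long expansion of a value function. We refer throughout to the arXiv text. The abstract of the journal version [2] adds a restriction to linear strategies; we have not compared its formulas with those of [1].

**Theorem 1 of [1] cannot be proved at full strength, because its optimality assertion is false.** We therefore give a simpler proof of the parts that hold, disprove the remaining part, and repair it for affine strategies. Our contributions are the following.

(i) Under the hypotheses of [1], we prove its costate and cost formulas, together with optimality for fixed σ-fields. If C1 cannot signal, this gives optimality among all strategies (Theorem 1). The proof consists of one substitution and one telescoping sum. It needs no induction on the costate, no value function, no maximum principle, and no theorem on the optimality of linear strategies.

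(ii) We show that the controllers of [1] can fail to be optimal even among linear strategies. In the example, every coefficient, weight and variance equals one (Proposition 1).

(iii) Assuming that the centralized Riccati equation is well defined and that the measurement noise of C2 is nondegenerate, we prove that a best affine strategy exists. Every such strategy has the form proposed in [1], with one extra factor in the Riccati equations (Theorem 2).

Several ideas are borrowed. The splitting of states and inputs appears in [1], [7], [8], and Lemma 1(a) is the static reduction of [4]. The principle that stationarity and convexity imply optimality for fixed information goes back to Radner [9]. The corrected equation has the symmetric form found in [5] for triangular plants. The proof of Theorem 2 alternates between filter and control gains, as do the algorithms of Todorov [10] and of Guan, Shames and Summers [11]. Our counterexample varies a gain on private information, as Nguyen and Malikopoulos [12] do to improve policies under delayed sharing.

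*Notation:* A prime denotes transposition, $X^\dagger$ is the Moore–Penrose inverse, and $|x|_X^2=x'Xx$. Matrix inequalities refer to the positive semidefinite order. Random variables that agree almost surely are identified, as are strategies that produce the same inputs.

## II. Problem Formulation and Preliminaries

The plant and the sensors are

$$x_{k+1}=Ax_k+B^1u_k^1+B^2u_k^2+\omega_k, \tag{1}$$

$$y_k^i=H^ix_k+v_k^i,\qquad i=1,2. \tag{2}$$

The vectors $x_0,\omega_k,v_k^1,v_k^2$, $k\ge0$, are mutually independent and Gaussian, with covariances $\Sigma,Q_\omega,Q_{v^1},Q_{v^2}$. The noises have mean zero, and $\mathbb E x_0=\mu$. Write

$$y_k=\begin{bmatrix}y_k^1\\y_k^2\end{bmatrix},\quad U_k=\begin{bmatrix}u_k^1\\u_k^2\end{bmatrix},\quad B=\begin{bmatrix}B^1&B^2\end{bmatrix},\quad R=\begin{bmatrix}R^1&0\\0&R^2\end{bmatrix}.$$

With weights $Q,R^1,R^2,\Theta\ge0$, the cost is

$$J_N=\mathbb E\Big[\sum_{k=0}^N\big(|x_k|_Q^2+|U_k|_R^2\big)+|x_{N+1}|_\Theta^2\Big]. \tag{3}$$

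The information of C1 is $\mathcal F_k=\sigma(y_0,\dots,y_k)$, and that of C2 is $\mathcal G_k=\sigma(y_0^2,\dots,y_k^2)\subseteq\mathcal F_k$. A *strategy* gives $u_k^1$ as a measurable function of $y_0,\dots,y_k$ and $u_k^2$ as a measurable function of $y_0^2,\dots,y_k^2$, with square-integrable inputs. It is *affine* if these functions are affine.

**Problem 1.** Minimize (3) over all strategies.

The solution proposed in [1] rests on the costate equations

$$\lambda_{k-1}=\mathbb E[A'\lambda_k+Qx_k\mid\mathcal F_k], \tag{4a}$$

$$R^1u_k^1=-\mathbb E[B^{1\prime}\lambda_k\mid\mathcal F_k],\qquad R^2u_k^2=-\mathbb E[B^{2\prime}\lambda_k\mid\mathcal G_k], \tag{4b}$$

$$\lambda_N=\mathbb E[\Theta x_{N+1}\mid\mathcal F_{N+1}], \tag{4c}$$

for $0\le k\le N$. Equations (4a) and (4c) determine $\lambda$ uniquely from $x$.

**Remark 1.** These equations express stationarity with the σ-fields held fixed. In Problem 1, however, a change in $u_k^1$ can change $\mathcal G_{k+1}$. Section IV shows that (4) is therefore not sufficient for optimality.

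## III. Optimal Control Design

For any strategy, write $x_k=z_k+e_k+\eta_k$, where

$$z_k=\mathbb E[x_k\mid\mathcal G_k],\qquad e_k=\mathbb E[x_k\mid\mathcal F_k]-z_k,\qquad \eta_k=x_k-\mathbb E[x_k\mid\mathcal F_k]. \tag{5}$$

In the notation of [1], $z_k=\hat x^2_{k|k}$ and $e_k=\hat x^1_{k|k}-\hat x^2_{k|k}$. Split the input in the same way:

$$u_k=\mathbb E[U_k\mid\mathcal G_k],\qquad \tilde u_k=u_k^1-\mathbb E[u_k^1\mid\mathcal G_k],\qquad U_k=u_k+\begin{bmatrix}\tilde u_k\\0\end{bmatrix}. \tag{6}$$

With $d_k=A\eta_k+\omega_k$, equation (1) becomes

$$x_{k+1}=a_k+b_k,\qquad a_k=Az_k+Bu_k,\qquad b_k=Ae_k+B^1\tilde u_k+d_k. \tag{7}$$

We will repeatedly use three classes of vectors:

- $z_k$ and $u_k$ are $\mathcal G_k$-measurable;
- $e_k$ and $\tilde u_k$ are $\mathcal F_k$-measurable and have mean zero given $\mathcal G_k$;
- $\eta_k$ and $d_k$ have mean zero given $\mathcal F_k$.

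Vectors from different classes have zero cross moments. We refer to this as *orthogonality*.

Define the error covariances

$$\Sigma^1_{k|k}=\operatorname{cov}\eta_k,\quad \Sigma^1_{k+1|k}=\operatorname{cov}d_k,\quad \Sigma^2_{k|k}=\operatorname{cov}(x_k-z_k),\quad \Sigma^2_{k+1|k}=\operatorname{cov}b_k,$$

and set $\Sigma^2_{0|-1}=\Sigma$. We say that *C1 cannot signal* if

$$H^2A^jB^1=0,\qquad 0\le j<N. \tag{8}$$

The next lemma collects what we need about the estimators.

**Lemma 1.** (a) $\mathcal F_k$ and $\eta_k$ do not depend on the strategy. In particular, $\Sigma^1_{k|k}$ and $\Sigma^1_{k+1|k}$ are the Kalman covariances of the uncontrolled plant observed through $y$. Under (8), $\mathcal G_0,\dots,\mathcal G_N$ do not depend on the strategy either.

(b) For an affine strategy, define its *filter gains* $G_k$ by

$$G_k=\Sigma^2_{k|k-1}H^{2\prime}\big(H^2\Sigma^2_{k|k-1}H^{2\prime}+Q_{v^2}\big)^\dagger,\qquad T_k=I-G_kH^2. \tag{9}$$

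Then $\Sigma^2_{k|k}=T_k\Sigma^2_{k|k-1}$ and $z_{k+1}=a_k+G_{k+1}(y^2_{k+1}-H^2a_k)$. The latter identity is equivalent to

$$x_{k+1}-z_{k+1}=T_{k+1}b_k-G_{k+1}v^2_{k+1}. \tag{10}$$

If moreover $\tilde u_k=-\Gamma_ke_k$ for a matrix $\Gamma_k$, then

$$\Sigma^2_{k+1|k}=(A-B^1\Gamma_k)\big(T_k\Sigma^2_{k|k-1}-\Sigma^1_{k|k}\big)(A-B^1\Gamma_k)'+\Sigma^1_{k+1|k}. \tag{11}$$

*Proof.* (a) Mark the variables of the uncontrolled plant by $\circ$. The difference $x_k-x_k^\circ=\sum_{j<k}A^{k-1-j}BU_j$ is $\mathcal F_{k-1}$-measurable, and hence so is $y_k-y_k^\circ$. Since $y_0=y_0^\circ$, induction gives $\mathcal F_k=\mathcal F_k^\circ$, and then $\eta_k=\eta_k^\circ$. Under (8), for $k\le N$ the difference $y_k^2-y_k^{2\circ}$ involves only $u_0^2,\dots,u_{k-1}^2$. The same induction gives $\mathcal G_k=\mathcal G_k^\circ$.

(b) All variables are jointly Gaussian. The pair $(b_k,v^2_{k+1})$ has mean zero given $\mathcal G_k$, so it is independent of $\mathcal G_k$. Its two members are also independent of each other. The σ-field $\mathcal G_{k+1}$ is generated by $\mathcal G_k$ and

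$$y^2_{k+1}-H^2a_k=H^2b_k+v^2_{k+1}.$$

Gaussian conditioning of $b_k$ on this vector gives the stated estimate and covariance. At time zero, use $\mu$ and $x_0-\mu$ in place of $a_k$ and $b_k$. Finally, orthogonality gives $\operatorname{cov}e_k=\Sigma^2_{k|k}-\Sigma^1_{k|k}$, and (11) follows from (7). ∎

Now consider the backward equations, with $P_{N+1}=S_{N+1}=\Theta$:

$$\Upsilon_k=R+B'P_{k+1}B,\quad K_k=\Upsilon_k^{-1}B'P_{k+1}A,\quad P_k=Q+A'P_{k+1}(A-BK_k), \tag{12}$$

$$\Lambda_k=R^1+B^{1\prime}\Phi_{k+1}B^1,\quad \Gamma_k=\Lambda_k^{-1}B^{1\prime}\Phi_{k+1}A,\quad S_k=Q+A'\Phi_{k+1}(A-B^1\Gamma_k), \tag{13}$$

$$\Phi_k=P_k+(S_k-P_k)T_k. \tag{14}$$

Equation (12) is the centralized Riccati equation. We call (9) and (11)–(14) the *original system*, since these are the coupled equations of [1], rearranged. A solution is understood to have all $\Upsilon_k$ and $\Lambda_k$ invertible, as assumed there. The matrices $S_k$ and $\Phi_k$ need not be symmetric.

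For any sequence $\Gamma=(\Gamma_k)$, let $\pi_\Gamma$ be the strategy

$$u_k=-K_kz_k,\qquad \tilde u_k=-\Gamma_ke_k. \tag{15}$$

This defines an affine strategy recursively, because $z_k$ and $e_k$ depend only on the control laws before time $k$. It is consistent with (6), because $\mathbb E[e_k\mid\mathcal G_k]=0$. By Lemma 1, its filter gains are the ones determined from $\Gamma$ by (9) and (11).

**Theorem 1.** Take any solution of the original system, and apply $\pi_\Gamma$.

(a) Equations (4) hold with

$$\lambda_{k-1}=P_kz_k+S_ke_k,\qquad 0\le k\le N+1. \tag{16}$$

(b) The cost of $\pi_\Gamma$ is

$$c=\mathbb E[x_0'(P_0z_0+S_0e_0)]+\operatorname{tr}(\Theta\Sigma^1_{N+1|N+1})+\sum_{k=0}^Nc_k, \tag{17}$$

where $c_k=\operatorname{tr}\big(Q\Sigma^1_{k|k}+\Phi_{k+1}\Sigma^1_{k+1|k}-S_{k+1}\Sigma^1_{k+1|k+1}\big)$.

(c) Fix the σ-fields $\mathcal F_k,\mathcal G_k$ generated under $\pi_\Gamma$. Every square-integrable input process $\bar U$ such that $\bar u_k^1$ is $\mathcal F_k$-measurable and $\bar u_k^2$ is $\mathcal G_k$-measurable has cost at least $c$.

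(d) If (8) holds, then $\pi_\Gamma$ solves Problem 1.

*Proof.* The proof is given in Appendix A. ∎

**Remark 2.** Let $G^1_k$ be the Kalman gain of C1, and let $H=[H^{1\prime}\ H^{2\prime}]'$. Substituting

$$\Sigma^1_{k+1|k+1}=(I-G^1_{k+1}H)\Sigma^1_{k+1|k},\qquad \Sigma^1_{k+1|k}=A\Sigma^1_{k|k}A'+Q_\omega$$

turns (17) into the cost formula printed in [1]. Thus Theorem 1 contains every assertion of the main theorem of [1], except optimality for Problem 1 when (8) fails. The verification in [1] uses the same gains $G_k$ for every competing strategy, although a competitor generally has different ones.

To account for this dependence, replace (14) by

$$\Phi_k=P_k+T_k'(S_k-P_k)T_k. \tag{18}$$

We call (9), (11)–(13) and (18) the *corrected system*.

**Theorem 2.** Suppose that $\Upsilon_0,\dots,\Upsilon_N$ are invertible and $Q_{v^2}>0$. Then the corrected system has a solution. For each solution, the cost of $\pi_\Gamma$ is

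$$C=c+\sum_{k=1}^{N}\operatorname{tr}\big[(S_k-P_k)G_kQ_{v^2}G_k'\big], \tag{19}$$

where $c$ is the expression (17) evaluated at that solution. The minimum of $J_N$ over affine strategies is attained. The minimizers are exactly the strategies $\pi_\Gamma$ given by the solutions with least $C$.

*Proof.* The proof is given in Appendix B. ∎

**Remark 3.** Theorem 2 does not assert that the corrected system has a unique solution. It also makes no claim about nonlinear strategies, which can outperform affine ones in problems with signaling [3].

## IV. Numerical Example

Take a scalar plant with $N=1$, $\mu=0$ and

$$A=B^1=B^2=H^1=H^2=Q=R^1=R^2=\Theta=\Sigma=Q_\omega=Q_{v^1}=Q_{v^2}=1.$$

**Proposition 1.** For these data the original system has a solution. For every solution, some linear strategy has strictly smaller cost than $\pi_\Gamma$. Hence Theorem 1 of [1] is false, even if only linear strategies are admitted.

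*Proof.* Gaussian conditioning gives

$$\Sigma^2_{0|0}=\tfrac12,\qquad \Sigma^1_{0|0}=\tfrac13,\qquad \Sigma^1_{1|0}=\tfrac43,\qquad \Sigma^1_{1|1}=\tfrac4{11}.$$

Since $P_2=S_2=\Phi_2=1$, equations (12) and (13) give

$$K_1=\tfrac13\begin{bmatrix}1\\1\end{bmatrix},\qquad \Gamma_1=\tfrac12,\qquad P_1=\tfrac43,\qquad S_1=\tfrac32,\qquad K_0=\tfrac4{11}\begin{bmatrix}1\\1\end{bmatrix}.$$

Keep these gains and let $\Gamma_0=\gamma$ vary. For each real $\gamma$, (15) is a linear strategy admissible in Problem 1. By Lemma 1,

$$s:=\Sigma^2_{1|0}=\frac43+\frac{(1-\gamma)^2}{6},\qquad t:=T_1=\frac1{1+s}\in(0,1),\qquad \Sigma^2_{1|1}=1-t.$$

Equation (14) gives $\Phi_1=\frac43+\frac t6>0$. All required inverses therefore exist, and the original system reduces to

$$\gamma=(1-\gamma)\Big(\frac43+\frac t6\Big). \tag{20}$$

The difference of the two sides changes sign on $[0,1]$, so there is a root. Every root equals $\Phi_1/(1+\Phi_1)$ and hence lies in $(0,1)$.

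We compute the cost for arbitrary $\gamma$ directly from (3). Since $\mathbb Ez_0^2=\frac12$ and $\mathbb Ee_0^2=\frac16$, stage zero costs $1+\frac{16}{121}+\frac{\gamma^2}6$. Next, $a_0=\frac3{11}z_0$, so $\mathbb Ex_1^2=\frac9{242}+s$ and

$$\mathbb Ez_1^2=\tfrac9{242}+s-(1-t),\qquad \mathbb Ee_1^2=1-t-\tfrac4{11}.$$

At the last stage,

$$u_1^1=-\tfrac13z_1-\tfrac12e_1,\qquad u_1^2=-\tfrac13z_1,\qquad x_2=\tfrac13z_1+\tfrac12e_1+\eta_1+\omega_1.$$

By orthogonality, the remaining cost is $\frac43\mathbb Ez_1^2+\frac32\mathbb Ee_1^2+\frac8{11}+1$. The total is

$$J(\gamma)=\frac{26}{11}+\frac{\gamma^2}6+\frac{4s}3+\frac{1-t}6.$$

Using $ds/d\gamma=-(1-\gamma)/3$ and $dt/ds=-t^2$, we obtain

$$\frac{dJ}{d\gamma}=\frac13\Big[\gamma-(1-\gamma)\Big(\frac43+\frac{t^2}6\Big)\Big]. \tag{21}$$

At any root of (20), this derivative equals

$$\frac{(1-\gamma)\,t\,(1-t)}{18}>0.$$

A slightly smaller $\gamma$ therefore has strictly smaller cost. ∎

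The true stationarity condition, given by (21), has $t^2$ where (20) has $t$. This is exactly the difference between (18) and (14). Numerically, (20) gives $\gamma\approx0.584$, while (21) vanishes at $\gamma\approx0.577$. The proof does not use these approximations.

## V. Conclusion

The costate and cost formulas of [1] are correct for the controllers proposed there, and they follow from a short duality computation. Those controllers are optimal for fixed information, and hence for Problem 1 when C1 cannot signal. With signaling, they need not be optimal even among linear strategies. Under the two nondegeneracy assumptions of Theorem 2, the best affine strategies are obtained by replacing (14) with (18) and selecting the solutions of least cost. We have not solved Problem 1 over nonlinear strategies when (8) fails, and we have not treated the infinite horizon.

## Appendix A: Proof of Theorem 1

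*The costate.* Define $\lambda$ by (16). Then (4c) holds because $P_{N+1}=S_{N+1}=\Theta$. Put $\Delta_k=S_k-P_k$. By (5), followed by (7), (10) and (14),

$$\begin{aligned}\lambda_k&=P_{k+1}x_{k+1}+\Delta_{k+1}(x_{k+1}-z_{k+1})-S_{k+1}\eta_{k+1}\\&=P_{k+1}a_k+\Phi_{k+1}b_k-S_{k+1}\eta_{k+1}-\Delta_{k+1}G_{k+1}v^2_{k+1}.\end{aligned}\tag{22}$$

The vectors $d_k$, $\eta_{k+1}$ and $v^2_{k+1}$ have mean zero given $\mathcal F_k$. Hence, by (15),

$$\mathbb E[\lambda_k\mid\mathcal F_k]=P_{k+1}(A-BK_k)z_k+\Phi_{k+1}(A-B^1\Gamma_k)e_k. \tag{23}$$

Multiplying by $A'$ and adding $Q(z_k+e_k)$ gives $P_kz_k+S_ke_k$, which proves (4a). The definitions of $K_k$ and $\Gamma_k$ give

$$B'P_{k+1}(A-BK_k)z_k=-Ru_k,\qquad B^{1\prime}\Phi_{k+1}(A-B^1\Gamma_k)e_k=-R^1\tilde u_k.$$

Together with (23) and $\mathbb E[e_k\mid\mathcal G_k]=0$, these yield (4b). This proves (a).

*Cost and optimality.* Let $\bar U$ be as in (c), and let $\bar x$ be its state, driven by the same $x_0$ and noises. Since $\bar x_k-x_k$ is $\mathcal F_k$-measurable, so is $\bar x_k-\eta_k$. Pairing (4a) with $\bar x_k-\eta_k$, and (4b) with $\bar U_k$, gives

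$$\mathbb E[\bar x_k'(Qx_k-\lambda_{k-1})]=\operatorname{tr}(Q\Sigma^1_{k|k})-\mathbb E[(\bar x_k-\eta_k)'A'\lambda_k],$$

$$\mathbb E[\bar U_k'RU_k]=-\mathbb E[\bar U_k'B'\lambda_k].$$

Here $A(\bar x_k-\eta_k)+B\bar U_k=\bar x_{k+1}-d_k$. Moreover,

$$d_k-\eta_{k+1}=\mathbb E[x_{k+1}\mid\mathcal F_{k+1}]-\mathbb E[x_{k+1}\mid\mathcal F_k]$$

is orthogonal to $\eta_{k+1}$, so (22) gives

$$\mathbb E[d_k'\lambda_k]=\operatorname{tr}\big(\Phi_{k+1}\Sigma^1_{k+1|k}-S_{k+1}\Sigma^1_{k+1|k+1}\big).$$

Adding the two pairings therefore yields

$$\mathbb E[\bar x_k'Qx_k+\bar U_k'RU_k]=\mathbb E[\bar x_k'\lambda_{k-1}]-\mathbb E[\bar x_{k+1}'\lambda_k]+c_k.$$

By (4c), $\mathbb E[\bar x_{N+1}'\Theta x_{N+1}]=\mathbb E[\bar x_{N+1}'\lambda_N]+\operatorname{tr}(\Theta\Sigma^1_{N+1|N+1})$. The sum telescopes:

$$\mathbb E\Big[\sum_{k=0}^N\big(\bar x_k'Qx_k+\bar U_k'RU_k\big)+\bar x_{N+1}'\Theta x_{N+1}\Big]=c. \tag{24}$$

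The left side is a symmetric positive semidefinite bilinear form $\langle\bar\xi,\xi\rangle$ in the trajectories $\bar\xi=(\bar x,\bar U)$ and $\xi=(x,U)$. Its quadratic form is the cost. Taking $\bar\xi=\xi$ proves (b). For general $\bar\xi$,

$$0\le\langle\bar\xi-\xi,\bar\xi-\xi\rangle=J_N(\bar U)-2c+c,$$

which proves (c). Under (8), Lemma 1(a) shows that the inputs of every strategy are covered by (c). This proves (d). ∎

## Appendix B: Proof of Theorem 2

*Step 1: the backward equations for arbitrary gains.* Choose any matrices $G=(G_1,\dots,G_{N+1})$, set $T_k=I-G_kH^2$, and run (12), (13) and (18) backward. Whenever the inverses exist, completing the square gives

$$|z|_Q^2+|u|_R^2+|Az+Bu|^2_{P_{k+1}}=|z|^2_{P_k}+|u+K_kz|^2_{\Upsilon_k}, \tag{25}$$

$$|e|_Q^2+|\tilde u|_{R^1}^2+|Ae+B^1\tilde u|^2_{\Phi_{k+1}}=|e|^2_{S_k}+|\tilde u+\Gamma_ke|^2_{\Lambda_k}. \tag{26}$$

By (25) and backward induction, $P_k\ge0$. The invertible matrices $\Upsilon_k$ are thus positive definite.

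Suppose $S_{k+1}\ge P_{k+1}$, as holds for $k=N$. Then $\Phi_{k+1}\ge P_{k+1}$, so $\Lambda_k$ dominates the upper left block of $\Upsilon_k$ and is positive definite. The left side of (26) dominates that of (25) at $z=e$, $u=[\tilde u'\ 0]'$. Minimizing over $\tilde u$ gives $S_k\ge P_k$.

Hence the recursion is well defined for every $G$, and $\Delta_k=S_k-P_k\ge0$. Denote the resulting control gains by $\Gamma(G)$ and the value of (19) by $C(G)$. This value does not depend on any strategy, by Lemma 1(a) and because $z_0,e_0$ precede all inputs.

*Step 2: a cost inequality.* We claim that every affine strategy $\pi$ satisfies

$$J_N(\pi)\le C(G)+\sum_{k=0}^N\mathbb E\big[|u_k+K_kz_k|^2_{\Upsilon_k}+|\tilde u_k+\Gamma_ke_k|^2_{\Lambda_k}\big], \tag{27}$$

with equality if $G$ consists of the filter gains of $\pi$. The random variables here are those of $\pi$, and the matrices are those of Step 1.

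Let $V_k=\mathbb E[|z_k|^2_{P_k}+|e_k|^2_{S_k}]$. The estimate $a_k+G_{k+1}(y^2_{k+1}-H^2a_k)$ of $x_{k+1}$ is $\mathcal G_{k+1}$-measurable and has error $T_{k+1}b_k-G_{k+1}v^2_{k+1}$. Among such estimates, the conditional mean $z_{k+1}$ minimizes the mean square error with weight $\Delta_{k+1}\ge0$. Using orthogonality and (18), we get

$$\begin{aligned}V_{k+1}+\operatorname{tr}(S_{k+1}\Sigma^1_{k+1|k+1})&=\mathbb E\big[|x_{k+1}|^2_{P_{k+1}}+|x_{k+1}-z_{k+1}|^2_{\Delta_{k+1}}\big]\\&\le\mathbb E\big[|a_k+b_k|^2_{P_{k+1}}+|T_{k+1}b_k-G_{k+1}v^2_{k+1}|^2_{\Delta_{k+1}}\big]\\&=\mathbb E\big[|Az_k+Bu_k|^2_{P_{k+1}}+|Ae_k+B^1\tilde u_k|^2_{\Phi_{k+1}}\big]\\&\quad+\operatorname{tr}\big(\Phi_{k+1}\Sigma^1_{k+1|k}+\Delta_{k+1}G_{k+1}Q_{v^2}G_{k+1}'\big).\end{aligned}$$

By (10), equality holds for the filter gains of $\pi$. Add to both sides the cost of stage $k$, which equals

$$\mathbb E\big[|z_k|_Q^2+|u_k|_R^2\big]+\mathbb E\big[|e_k|_Q^2+|\tilde u_k|_{R^1}^2\big]+\operatorname{tr}(Q\Sigma^1_{k|k}).$$

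Apply (25) and (26), and sum over $k$. Since $\Delta_{N+1}=0$ and

$$V_0=\mathbb E[x_0'(P_0z_0+S_0e_0)],\qquad \mathbb E|x_{N+1}|^2_\Theta=V_{N+1}+\operatorname{tr}(\Theta\Sigma^1_{N+1|N+1}),$$

the result is (27).

*Step 3: a best affine strategy exists.* Applying (25) to $(x_k,U_k)$ and summing gives

$$J_N=\mathbb E|x_0|^2_{P_0}+\sum_{k=0}^N\Big(\operatorname{tr}(P_{k+1}Q_\omega)+\mathbb E|U_k+K_kx_k|^2_{\Upsilon_k}\Big).$$

Along a minimizing sequence of affine strategies, each $U_k+K_kx_k$ is therefore bounded in $L^2$. By (1) and induction, so are $x_k$ and $U_k$. These vectors lie in the finite-dimensional space of affine functions of $x_0$ and the noises up to time $N$. Along a subsequence, the inputs, states and observations converge in $L^2$, and the costs converge. It remains to check that the limiting inputs come from an affine strategy.

The difference $y_k-y_k^\circ$ is linear in the earlier inputs. By induction, an input process has each $U_k$ affine in $y_0,\dots,y_k$ if and only if it has each $U_k$ affine in $y_0^\circ,\dots,y_k^\circ$. The latter condition defines a fixed finite-dimensional subspace and passes to the limit. This settles $u_k^1$.

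For $u_k^2$, stack $1,y_0^2,\dots,y_k^2$ into a vector $w$. The matrix $\mathbb E[ww']$ is nonsingular, both along the sequence and in the limit. Indeed, each $y_j^2$ contains the nondegenerate noise $v_j^2$, which is independent of $x_j$ and the earlier observations. Hence the identity

$$u_k^2=\mathbb E[u_k^2w']\,\big(\mathbb E[ww']\big)^{-1}w$$

passes to the limit. The limit is thus an affine strategy, and it attains the infimum.

*Step 4: the minimizers.* Let $\pi$ be any best affine strategy, let $G$ be its filter gains, and put $\Gamma=\Gamma(G)$. Apply (27) to $\pi_\Gamma$, whose squares vanish, and then with equality to $\pi$:

$$J_N(\pi)\le J_N(\pi_\Gamma)\le C(G)\le J_N(\pi).$$

So the squares in (27) vanish for $\pi$ as well. Since $\Upsilon_k,\Lambda_k>0$, the strategy $\pi$ satisfies (15); that is, $\pi=\pi_\Gamma$. Lemma 1 now gives (11), so $G$ and $\Gamma$ yield a solution of the corrected system.

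Conversely, for any solution of that system, the filter gains of $\pi_\Gamma$ are the matrices $G_k$ of the solution. Equality in (27) then gives $J_N(\pi_\Gamma)=C$. Thus every solution gives an affine strategy of cost $C$, and every best affine strategy arises in this way. ∎
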